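# On the almost-sure limit of the deviance information criterion in an overfitted two-component normal mixture

Claude

*Autonomous unpublished manuscript*

**Abstract.** Nguyen et al. (2025) obtain the almost-sure limit of the deviance information criterion (DIC) from almost-sure weak convergence of the posterior and uniform integrability conditions. We determine exactly when these hypotheses, and the conclusion, hold for a mixture of two $d$-variate normal densities with identity covariance, fitted to standard normal data. The weight has a $\mathrm{Beta}(\alpha,\alpha)$ prior. The two means have independent priors with a common density $\pi$, which has a finite second moment and is continuous and positive at the origin. The DIC converges almost surely when $\alpha>d/2$, and does not when $\alpha<d/2$. At $\alpha=d/2$ it always converges in probability, but it converges almost surely if and only if
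$$\int_{|b|>1}|b|^{-d-3}e^{|b|^2}\pi(b)\,\mathrm db<\infty .$$
Otherwise its lower limit is $-\infty$. Almost-sure weak convergence of the posterior obeys the same test with exponent $-d-4$. For a centred normal prior with variance $\tau^2$, both tests reduce to $\tau^2\le1/2$, and above this threshold we find the exact triple-logarithmic rate of divergence.

## 1 Introduction

### 1.1 General introduction

Several popular tools for comparing Bayesian models are built from posterior averages of the log-likelihood. They include the DIC (Spiegelhalter et al., 2002), the Bayesian predictive information criterion (BPIC; Ando, 2007) and the widely applicable Bayesian information criterion (WBIC; Watanabe, 2013). Nguyen et al. (2025) prove strong laws for all three, provided that the posterior converges weakly, almost surely. They verify this proviso for a class of identifiable models and raise the non-identifiable case as a problem for further study.

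We show how far their results extend in a basic non-identifiable problem: two normal components fitted to data that come from one. The strong laws for the BPIC and WBIC survive. For the DIC and the posterior we obtain necessary and sufficient conditions, and default priors violate them. For example, take bivariate standard normal data, a uniform prior on the weight, and standard normal priors on the means. The posterior then converges in probability to a fixed measure, and the DIC converges in probability to the correct value. Nevertheless,
$$\liminf_{n\to\infty}\frac{\mathrm{DIC}_n}{\log\log\log n}=-\frac38\qquad\text{almost surely.}$$
Halving the prior variance restores the strong law.

The closest work on the posterior is that of Rousseau and Mengersen (2011). For general overfitted mixtures, they show that surplus components are emptied when the Dirichlet parameter is below $d/2$ and retained when it is above. Their statements hold in probability and leave out the value $d/2$. Such phase transitions are also studied in singular learning theory (Watanabe, 2018; Watanabe and Watanabe, 2022), and Kariya and Watanabe (2018) give limits in distribution for marginal likelihood ratios of normal mixtures. That switching between equivalent parameters can destabilise the DIC is well documented (Celeux et al., 2006; Xiao and Rabe-Hesketh, 2026).

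Among pathwise results, Berk (1966) and Bunke and Milhaud (1998) exhibit non-convergent posteriors and posterior means in misspecified models with two pseudo-true parameters. Our model is correctly specified. Gassiat and van Handel (2013) prove laws of the iterated logarithm for mixture likelihood ratios. At the critical value, that degree of precision does not decide our question, because the two competing posterior masses can both be of order $(\log n)^{1+o(1)}$. We know of no earlier criterion for almost-sure convergence in this case.

### 1.2 Technical introduction

Let $\phi$ be the standard normal density on $\mathbb R^d$, $d\ge1$, and let $|\cdot|$ be the Euclidean norm, or the Frobenius norm for matrices. The model is
$$\mathrm p(x\mid\theta)=a\phi(x-b)+(1-a)\phi(x-c),\qquad \theta=(a,b,c)\in\mathbb T=[0,1]\times\mathbb R^d\times\mathbb R^d .$$
Given a prior $\Pi$ and $\beta>0$, the power posterior $\Pi_n^\beta$ is proportional to $\prod_{i\le n}\mathrm p(X_i\mid\theta)^\beta\,\Pi(\mathrm d\theta)$. We put $\Pi_n=\Pi_n^1$ and write $\bar\theta_n$ for its mean. With $D_n(\theta)=-2n^{-1}\sum_{i\le n}\log\mathrm p(X_i\mid\theta)$, the criteria in the scaling of Nguyen et al. (2025) are
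$$\mathrm{DIC}_n=2\int D_n\,\mathrm d\Pi_n-D_n(\bar\theta_n),$$
$$\mathrm{BPIC}_n=\int D_n\,\mathrm d\Pi_n+\frac{2(2d+1)}n,\qquad \mathrm{WBIC}_n=\int D_n\,\mathrm d\Pi_n^{\beta_n}.$$

Functions $\psi_n$ are asymptotically uniformly integrable (AUI) with respect to measures $\mathrm Q_n$ if $\lim_{K\to\infty}\limsup_n\int_{|\psi_n|\ge K}|\psi_n|\,\mathrm d\mathrm Q_n=0$. Proposition 3 of Nguyen et al. (2025) gives the limit of the DIC without identifiability. It assumes continuity and a locally uniform strong law (their A1 and A2), which hold in our setting, together with the following conditions. We keep their labels.

- **A5** Almost surely, $(D_n)$ is AUI with respect to $(\Pi_n)$.
- **A6** Almost surely, $\Pi_n$ converges weakly to a fixed probability measure.
- **A7** Almost surely, $\theta\mapsto|\theta|$ is AUI with respect to $(\Pi_n)$.

Section 2 states our results, Section 3 applies them, and Section 4 discusses their scope. The proofs are in Appendix A, and the calculation for normal priors is in Appendix B.

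## 2 Main results

We make the following assumptions throughout.

- **M1** The observations $X_1,X_2,\dots$ are independent with density $\phi$.
- **M2** Under $\Pi$, the parameters $a,b,c$ are independent, $a\sim\mathrm{Beta}(\alpha,\alpha)$ with $\alpha>0$, and $b$ and $c$ have the same Lebesgue density $\pi$.
- **M3** The density $\pi$ has a finite second moment, and is continuous and positive at the origin.

Write $D=-2\mathrm E\log\phi(X_1)$. The posterior is invariant under $(a,b,c)\mapsto(1-a,c,b)$, so its mean has the form $\bar\theta_n=(1/2,\bar\mu_n,\bar\mu_n)$.

### 2.1 Convergence of the BPIC and WBIC

**Proposition 1.** *Assume M1–M3 and $n\beta_n\to\infty$. Then A5 holds. Almost surely, $\mathrm{BPIC}_n\to D$, $\mathrm{WBIC}_n\to D$, and*
$$\mathrm{DIC}_n=D-|\bar\mu_n-\bar X_n|^2+o(1),\tag{1}$$
*where $\bar X_n$ is the sample mean.*

### 2.2 Integral tests at the critical value

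The value $\alpha=d/2$ gives the $\mathrm{Beta}(1/2,1/2)$ prior when $d=1$ and the uniform prior when $d=2$. Put $\Pi_0=\frac12\delta_{(0,0,0)}+\frac12\delta_{(1,0,0)}$ and
$$I_\kappa=\int_{|b|>1}|b|^{\kappa-d-4}e^{|b|^2}\pi(b)\,\mathrm db,\qquad\kappa\in\{0,1\}.$$

**Theorem 1.** *Assume M1–M3 and $\alpha=d/2$.*

*(i) In probability, $\Pi_n$ converges weakly to $\Pi_0$, $\bar\mu_n\to0$, and $\mathrm{DIC}_n\to D$.*

*(ii) A6 holds if and only if $I_0<\infty$. If $I_0=\infty$, then almost surely there is a subsequence along which $\Pi_n(\mathbb K)\to0$ for every compact $\mathbb K\subset\mathbb T$.*

*(iii) A7 holds if and only if $I_1<\infty$, and then $\mathrm{DIC}_n\to D$ almost surely. If $I_1=\infty$, then $\liminf_n\mathrm{DIC}_n=-\infty$ almost surely.*

Informally, the mechanism is as follows. The configuration in which both means are near the origin has an advantage of a factor $\log n$. A nearly empty component at $b$ can overcome this only when its standardised score is close to $(2\log\log n)^{1/2}$. That score is correlated with the excess sample variance, and excess variance favours the first configuration. The correlation is of order $|b|^2e^{-|b|^2/2}$, so the location $b$ can compete only until $\log\log n$ reaches about $|b|^{-4}e^{|b|^2}$. The integral $I_0$ measures the expected total number of occasions on which some distant location wins.

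Tempering removes the effect. The next result covers the WBIC's choice $\beta_n=1/\log n$ and every constant $\beta<1$. By Theorem 1(ii), it cannot be extended to $\beta_n=1$.

**Proposition 2.** *Assume M1–M3 and $\alpha=d/2$. If $\beta_n\ge1/\log n$ and $\limsup_n\beta_n<1$, then almost surely $\Pi_n^{\beta_n}$ converges weakly to $\Pi_0$ and its mean converges to $(1/2,0,0)$.*

### 2.3 The remaining values of $\alpha$

**Theorem 2.** *Assume M1–M3.*

*(i) If $\alpha>d/2$, then A6 holds with limit $\mathrm{Beta}(\alpha-d/2,\alpha-d/2)\otimes\delta_0\otimes\delta_0$, A7 holds, and $\mathrm{DIC}_n\to D$ almost surely.*

*(ii) If $\alpha<d/2$, then almost surely, for every $b_*$ in the support of $\pi$, the measure $\frac12\delta_{(0,b_*,0)}+\frac12\delta_{(1,0,b_*)}$ is a weak limit point of $(\Pi_n)$ and $D-|b_*|^2/4$ is a limit point of $(\mathrm{DIC}_n)$.*

The two theorems give a complete classification.

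**Corollary 1.** *Under M1–M3, the DIC converges almost surely if and only if either $\alpha>d/2$, or $\alpha=d/2$ and $I_1<\infty$. The same criterion with $I_0$ in place of $I_1$ characterises A6.*

## 3 Examples

We take $\alpha=d/2$ in this section.

### 3.1 Normal priors

Let $\pi$ be the density of $\mathrm N(\mu,\tau^2\mathbf I)$. Both $I_0$ and $I_1$ are finite if $\tau^2<1/2$, and both are infinite if $\tau^2>1/2$. At $\tau^2=1/2$ they are finite exactly when $\mu=0$. The threshold does not depend on the dimension.

**Proposition 3.** *Assume M1 and M2, with $\alpha=d/2$ and this normal prior. If $\tau^2>1/2$, then almost surely*
$$\liminf_{n\to\infty}\frac{\mathrm{DIC}_n}{\log\log\log n}=-\frac{(d+4)\tau^2}{4(2+d\tau^2)} .$$

The right-hand side tends to $-1/4$ as $\tau^2\downarrow1/2$, so the transition is discontinuous. Taking $d=2$ and $\tau=1$ gives the example in Section 1.1.

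### 3.2 A prior that separates the two tests

Let $\pi(b)\propto(1+|b|)^3e^{-|b|^2}$, so that $I_0<\infty$ and $I_1=\infty$. Then A1, A2, A5 and A6 all hold, and yet $\liminf_n\mathrm{DIC}_n=-\infty$ almost surely. Hence A7 cannot be removed from the first statement of Proposition 3 of Nguyen et al. (2025), even for a correctly specified model with a sub-Gaussian prior.

### 3.3 Selection of a wrong model

Append to each $X_i$ an independent standard normal coordinate $X_i'$, and compare two models for the pairs. The first is $\mathrm N(\vartheta,\mathbf I)$ with a standard normal prior on $\vartheta\in\mathbb R^{d+1}$. It is correct, and its DIC converges almost surely to $D(d+1)/d$ (Nguyen et al., 2025, Sec. 3.2).

The second model uses our mixture for $X_i$, with $I_1=\infty$, and the fixed law $\mathrm N(\delta,1)$ for $X_i'$, where $\delta\ne0$. All its members have Kullback–Leibler divergence at least $\delta^2/2$ from the truth. Its DIC equals $\mathrm{DIC}_n+D/d+\delta^2+o(1)$ almost surely.

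By Theorem 1, the DIC selects the correct model with probability tending to one. Almost surely, it also selects the wrong model infinitely often, however large $\delta$ is.

## 4 Discussion

Our results are consistent with those of Nguyen et al. (2025) and mark their boundary in this model. Their hypotheses A6 and A7 are jointly necessary and sufficient for the strong law of the DIC, and neither is needed for the BPIC or WBIC. The almost-sure efficiency that they deduce for the DIC does not follow from convergence in probability of the posterior and its mean.

At the critical value the failures are too rare to be illustrated by simulation. They concern guarantees along a whole data sequence, and not behaviour at a typical sample size. Our statements about the DIC refer to its usual form, with the posterior mean taken without relabelling. Theorem 1(ii) does not depend on the labelling.

We have treated one true component, two fitted components and a known covariance. The form of the tests for other kernels, or for more components, remains open.

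# Appendix

## A Proofs and technical results

### A.1 Notation

Sample sizes are always taken large. The letter $C$ denotes positive constants that may change from line to line. Put
$$L_n=\log n,\qquad R_n=(2\log L_n)^{1/2},\qquad\epsilon_n=L_n^3/\sqrt n,$$
and define $B_n>0$ by $\exp(\alpha B_n^2/4)=L_n^{2d+2\alpha+3}$. Thus $B_n$ is a constant multiple of $R_n$. We often drop the subscripts on $L$ and $R$, and we use $e^{R^2/2}=L$ freely.

Let $\ell_n(\theta)=\sum_{i\le n}\log\{\mathrm p(X_i\mid\theta)/\phi(X_i)\}$. By symmetry, $\Pi_n^\beta$ is determined by its conditional law given $a\le1/2$. We denote expectation under that law by $\mathrm E_n^\beta$, so that $\bar\mu_n=\frac12\mathrm E_n[b+c]$. Here and below, an omitted $\beta$ equals one.

On $\{a\le1/2\}$ we use the coordinates $(z,b,m)$, where
$$z=\frac a{1-a},\qquad m=ab+(1-a)c,\qquad\text{so that}\quad c=(1+z)m-zb .$$
Define
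$$\mathbb K_n=\{z\le1,\ |b|\le B_n,\ z|b|^2\le\epsilon_n,\ |m|\le\epsilon_n\}.$$
On this set, $|zb|\le\epsilon_n^{1/2}$ and $|c|\le3\epsilon_n^{1/2}$.

We use scores of the kind familiar from homogeneity testing (Hartigan, 1985; Liu and Shao, 2004):
$$g_b(x)=e^{b^\top x-|b|^2/2}-1-b^\top x,\qquad v(b)=e^{|b|^2}-1-|b|^2,\qquad s_b=g_b/\sqrt{v(b)} .$$
Let $\|\cdot\|_2$ be the norm of $L^2(\phi)$. The function $g_b$ is orthogonal to affine functions, and $\mathrm E[g_bg_{b'}]=e^{b^\top b'}-1-b^\top b'$. In particular $\|s_b\|_2=1$.

Write $b=r\omega$ with $|\omega|=1$. Then $g_b(x)=r^2\gamma(r,\omega^\top x)$, where
$$\gamma(r,y)=\int_0^1(1-u)\{(y-ur)^2-1\}e^{ury-u^2r^2/2}\,\mathrm du .$$
So $s_b$ is smooth in $(r,\omega)$ and extends to $r=0$ as $\{(\omega^\top x)^2-1\}/\sqrt2$. We count the pairs $(0,\omega)$ among the indices $b$. Set
$$\xi_n(b)=\frac1{\sqrt n}\sum_{i\le n}s_b(X_i),\qquad Y_i=\frac{X_iX_i^\top-\mathbf I}{\sqrt2},\qquad\Xi_n=\frac1{\sqrt n}\sum_{i\le n}Y_i .$$
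At the index $(0,\omega)$, the process $\xi_n$ equals $\omega^\top\Xi_n\omega$.

As $|b|\to\infty$, uniformly in $b'$,
$$\mathrm E[s_bs_{b'}]\le4e^{-|b-b'|^2/2}+o(1).\tag{2}$$
For $|b'|\ge1$, this follows from $\mathrm E[g_bg_{b'}]\le e^{b^\top b'}+|b||b'|$ and the bound $v(b)\ge e^{|b|^2}/4$, valid outside the unit ball. For $|b'|\le1$, use $\mathrm E[g_bg_{b'}]\le|b|^2|b'|^2e^{|b|}$ and $v(b')\ge|b'|^4/2$.

We write $\Gamma_n$ for any function of the form $\Gamma_n(x)=\exp\{CR_n(R_n+|x|)\}$. Such a function bounds $\gamma(r,\omega^\top x)$, $s_b(x)$ and their first three derivatives in $(r,\omega)$, for $|r|\le2B_n$. Moreover $\mathrm E\Gamma_n^4\le L^C$, and $\Gamma_n(x)\le n^{o(1)}$ when $|x|\le L^{2/3}$.

Finally, put
$$w(b)=\pi(b)v(b)^{-\alpha/2},\qquad\rho(b)=\frac{|b|^2}{\sqrt{2v(b)}}\le1,\qquad\Psi(y)=\int_0^\infty t^{\alpha-1}e^{ty-t^2/2}\,\mathrm dt .$$
Near the origin, $w(b)\asymp|b|^{-2\alpha}$. The function $\Psi$ is increasing, and
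$$\Psi(y)\ge C^{-1}\max\{e^y,(1+|y|)^{-\alpha}\}\ \ (y\in\mathbb R),\qquad\log\Psi(y)\sim y^2/2\ \ (y\to\infty).\tag{3}$$

### A.2 Regular sample sizes

Call $n$ *regular* if $X_1,\dots,X_n$ satisfy the following conditions.

- **R1** $\max_{i\le n}|X_i|\le L^{2/3}$.
- **R2** For $|b|,|b'|\le B_n$ and both signs, $|\xi_n(b)\pm\xi_n(b')|\le R\|s_b\pm s_{b'}\|_2+10$. Also $|\xi_n(r\omega)-\omega^\top\Xi_n\omega|\le R^4r$ for $r\le B_n$.
- **R3** For $\theta\in\mathbb K_n$, with $t=z\sqrt{nv(b)}$,
$$\bigl|\ell_n(\theta)-\{nm^\top\bar X_n-n|m|^2/2+t\xi_n(b)-t^2/2\}\bigr|\le n^{-1/5}.$$
- **R4** $\ell_n\le2L^2$ on $\mathbb T$. If $a\le1/2$, $|b|,|c|\le B_n$ and $\theta\notin\mathbb K_n$, then $\ell_n(\theta)\le-L^3$.
- **R5** For all $\beta\in[1/L,1]$,
$$\int_{\{a\le1/2\}\setminus\mathbb K_n}(1+|b|+|c|)e^{\beta\ell_n}\,\mathrm d\Pi\le n^{-(d+\alpha)/2}/L .$$

R2 implies $|\xi_n(b)|\le R+5$ for $|b|\le B_n$. In statements about regular $n$, all $o(1)$ terms are bounded by deterministic null sequences.

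**Lemma 1.** *The probability that some $n\ge N$ is not regular is at most $Ce^{-R_N/2}$. In particular, almost surely all large $n$ are regular.*

*Proof.* We show that all $n\in[N,2N]$ are regular outside an event of probability $R_N^Ce^{-R_N}/L_N$. Summing over dyadic blocks then proves the lemma. Call a quantity *negligible* if it decays faster than every power of $N$. The probability that $\max_{i\le2N}|X_i|>L_N^{2/3}$ is negligible. We discard this event, which gives R1.

*Step 1: a maximal inequality.* In Steps 1 and 2, $L=L_N$ and $R=R_N$. Suppose that $|f|\le\Gamma_N$, that $\mathrm{Var}\,f(X_1)\le V^2$ with $V\ge1/L$, that $1\le y\le L$, and that $N\le N'\le2N$. Then
$$\mathrm P\Bigl(\max_{n\le N'}\Bigl|\sum_{i\le n}\{f(X_i)-\mathrm Ef\}\Bigr|>yV\sqrt{N'}\Bigr)\le3e^{-y^2/2}+\text{negligible}.\tag{4}$$
To see this, replace $f$ by $f\mathbf 1\{|x|\le L^{2/3}\}$. By the Cauchy–Schwarz inequality, the mean and variance change by negligible amounts. The new function is bounded by $N^{o(1)}$, so the maximal form of Bernstein's inequality gives the bound $2\exp\{-y^2(1-N^{-1/2+o(1)})/2\}$.

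*Step 2: R2.* The first derivatives of $s_{r\omega}$ in $(r,\omega)$ have $L^2(\phi)$ norm at most $C(1+r)^2$. For $r\le1$ this follows from the formula for $\gamma$. For $r\ge1$, differentiate $\{e^{r\omega^\top x-r^2/2}-1-r\omega^\top x\}/(e^{r^2}-1-r^2)^{1/2}$.

Now use three successive nets of $\{r\le B_{2N},|\omega|=1\}$, treating all $n\in[N,2N]$ at once. The third derivatives of the centred process $\xi_n$ are at most $N$, by the bound on the $X_i$. Applying (4) with $y=L$ and $V=L^C$ on an $N^{-1}$-net therefore bounds the second derivatives everywhere by $L^C$, outside an event of negligible probability.

Next apply (4) to the first derivatives on an $L^{-C}$-net, with $V=CR^2$ and $y$ a large multiple of $R$. This bounds the first derivatives everywhere by $CR^3$, outside an event of probability $L^{-2}$, and gives the second part of R2.

Lastly, divide $[N,2N]$ into at most $R+1$ intervals whose endpoints have ratio at most $1+1/R$. On each interval, apply (4) to $s_b\pm s_{b'}$ for $b,b'$ in an $R^{-4}$-net, with $y=R+1$ and $V=\|s_b\pm s_{b'}\|_2+1/R$. Outside an event of probability $R^Ce^{-R}/L$, we obtain on the net
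$$|\xi_n(b)\pm\xi_n(b')|\le(R+3)V\le R\|s_b\pm s_{b'}\|_2+8 .$$
Passing from the net to all indices costs $O(1/R)$.

*Step 3: R3.* Put $q_\theta=\mathrm p(\cdot\mid\theta)/\phi-1=m^\top x+ag_b+(1-a)g_c$, and let $\theta\in\mathbb K_n$. The gradient of $c\mapsto g_c$ vanishes at zero and $|c+zb|\le2\epsilon_n$. Hence $|g_c-g_{-zb}|\le\epsilon_n^{3/2}\Gamma_n$. Since $a+(1-a)z^2=z$,
$$ag_b+(1-a)g_{-zb}-zg_b=(1-a)z^2r^2\{\gamma(-zr,\omega^\top x)-\gamma(r,\omega^\top x)\}.$$
The right-hand side is bounded in absolute value by $z^2r^3\Gamma_n\le\epsilon_n^{3/2}\Gamma_n$. It follows that $|q_\theta|\le\epsilon_n\Gamma_n$, and that $\Delta_\theta=q_\theta-q_\theta^2/2-m^\top x-zg_b$ satisfies
$$|\Delta_\theta|\le\epsilon_n^{3/2}\Gamma_n,\qquad\mathrm E\Delta_\theta=-\tfrac12\{|m|^2+z^2v(b)\}+O(\epsilon_n^{5/2}L^C).$$
Apply (4) to $\epsilon_n^{-3/2}\Delta_\theta$, with $y=L$, on an $n^{-2}$-net of $\mathbb K_n$. Because $\theta\mapsto\Delta_\theta(x)$ has Lipschitz constant $\Gamma_n(x)$, we get
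$$\sup_{\mathbb K_n}\Bigl|\sum_{i\le n}\{\Delta_\theta(X_i)-\mathrm E\Delta_\theta\}\Bigr|\le n^{-1/4+o(1)}$$
outside an event of negligible probability. By R1, the total error in replacing $\log(1+q_\theta)$ by $q_\theta-q_\theta^2/2$ is at most $n^{-1/2+o(1)}$. This proves R3.

*Step 4: Hellinger balls.* Let $h^2=\int(\sqrt{\mathrm p(\cdot\mid\theta)}-\sqrt\phi)^2$. Suppose that $a\le1/2$ and $h\le h_n=L^2/\sqrt n$. Comparing characteristic functions gives
$$\bigl|ae^{\mathrm iu\omega^\top b}+(1-a)e^{\mathrm iu\omega^\top c}-1\bigr|\le Ch$$
for all $u\in[0,1]$ and all unit vectors $\omega$. Averaging the real part over $u$, with $\omega$ along $b$ or along $c$, shows that $a\min(|b|^2,1)+|c|^2\le Ch$. The imaginary part at $u=1$, together with $|y-\sin y|\le y^2$, gives
$$|m|\le Ch+a|b|^2,\qquad|c|\le C(h+a).$$
If $|b|\le B_n$, then $z|b|^2+|m|\le CB_n^2h_n\le\epsilon_n$, and so $\theta\in\mathbb K_n$.

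If $|b|>B_n$, then $|c|\le Ch_n$. Take $\omega=b/|b|$. The set $\{|\omega^\top x|>B_n\}$ has probability $p_0\le e^{-B_n^2/2}$ under $\phi$. Under $\theta$ its probability is at least $a/2+(1-a)p_0\ge p_0+a/4$. Thus $h\ge\sqrt{p_0+a/4}-\sqrt{p_0}$, which gives $a\le Ch_ne^{-B_n^2/4}$. By M3 and the choice of $B_n$, the set $\mathbb V_n=\{a\le1/2,\ h\le h_n,\ |b|>B_n\}$ satisfies
$$\int_{\mathbb V_n}(1+|b|+|c|)\,\mathrm d\Pi\le Ch_n^{d+\alpha}e^{-\alpha B_n^2/4}=Cn^{-(d+\alpha)/2}L^{-3}.\tag{5}$$

*Step 5: R4 and R5.* Let $k=d+\alpha+4$ and $\mathbb H_n=\{a\le1/2,\ |b|,|c|\le n^k\}$. Round each $\theta\in\mathbb H_n$ to a point $\theta'$ of a grid of mesh $n^{-k-2}$ in $\mathbb H_n$, rounding $a$ upwards. At the observations, the gradients of $\log\mathrm p$ in $b$ and $c$ are at most $2n^k$. Hence $\ell_n(\theta)\le\ell_n(\theta')+1$. Also $|h(\theta)-h(\theta')|\le h_n/2$.

The grid has polynomial size, and
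$$\mathrm Ee^{\ell_n(\theta')}=1,\qquad\mathrm Ee^{\ell_n(\theta')/2}\le e^{-nh(\theta')^2/2}.$$
By Markov's inequality, outside an event of negligible probability, $\ell_n\le2L^2$ on $\mathbb H_n$ and $\ell_n\le-L^3$ on $\mathbb H_n\cap\{h>h_n\}$. Projecting $b$ and $c$ onto a ball that contains the data cannot decrease the likelihood. With Step 4 and symmetry, this proves R4.

By Step 4, the domain of integration in R5 is covered by three sets. The set $\mathbb H_n\cap\{h>h_n\}$ contributes at most $Ce^{-L^2}$. On the other two, use $e^{\beta\ell_n}\le1+e^{\ell_n}$. The set $\{a\le1/2\}\setminus\mathbb H_n$ has weighted prior mass at most $Cn^{-k}$, by M3. By Markov's inequality, it contributes at most a third of the bound in R5, outside an event of probability $n^{-3}$.

The last set is $\mathbb V_n$, which lies in $\mathbb V_N$ for $n\ge N$. The process $\int_{\mathbb V_N}(1+|b|+|c|)(1+e^{\ell_n})\,\mathrm d\Pi$ is a non-negative martingale. By (5) and the maximal inequality, it stays below a third of the bound throughout $[N,2N]$, outside an event of probability $CL_N^{-2}$. ∎

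### A.3 Proof of Proposition 1

Fix $\delta>0$. On $\mathbb U=\{|b|,|c|\le\delta\}$, concavity of the logarithm gives $\ell_n/n\ge-\delta|\bar X_n|-\delta^2/2$. Since the relative entropy of $\Pi_n^{\beta_n}$ with respect to $\Pi$ is non-negative,
$$\frac1n\int\ell_n\,\mathrm d\Pi_n^{\beta_n}\ge\frac1{n\beta_n}\log\int e^{\beta_n\ell_n}\,\mathrm d\Pi\ge\frac{\log\Pi(\mathbb U)}{n\beta_n}-\delta|\bar X_n|-\frac{\delta^2}2 .$$
Combining this with the upper bound in R4, and letting $\delta\to0$, we find that $n^{-1}\int|\ell_n|\,\mathrm d\Pi_n^{\beta_n}\to0$ almost surely. The strong law of large numbers then gives $\int|D_n-D|\,\mathrm d\Pi_n^{\beta_n}\to0$. This applies in particular to $\beta_n=1$, and it proves A5 and the limits of the BPIC and WBIC.

Since $\mathrm p(x\mid\bar\theta_n)=\phi(x-\bar\mu_n)$, we have $D_n(\bar\theta_n)=D+|\bar\mu_n-\bar X_n|^2+o(1)$. This proves (1). ∎

### A.4 Reduction of the posterior

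Let $n$ be regular and $\beta\in[1/L,1]$. On $\{0<z\le1,\ |b|\le B_n,\ z|b|^2\le\epsilon_n\}$, define the measure
$$F_n^\beta(\mathrm dz,\mathrm db)=(n\beta)^{\alpha/2}z^{\alpha-1}(1+z)^{d-2\alpha}\pi(b)\,e^{t\sqrt\beta\,\xi_n(b)-t^2/2}\,\mathrm dz\,\mathrm db,\qquad t=z\sqrt{n\beta v(b)} .$$
Let $Z_n^\beta$ be its total mass. Let $f_n^\beta$ be its marginal density in $b$, taken to be zero for $|b|>B_n$.

Change variables from $z$ to $t$. When $|b|\ge n^{-1/5}$, the range of $t$ contains $(0,L^2]$. Hence, for $|b|\le B_n$,
$$f_n^\beta(b)\le Cw(b)\Psi\bigl(\sqrt\beta\,\xi_n(b)\bigr),\qquad f_n^\beta(b)\ge C^{-1}w(b)\Psi\bigl(\sqrt\beta\,\xi_n(b)\bigr)\ \text{ if }|b|\ge n^{-1/5}.\tag{6}$$
In particular $Z_n^\beta\ge R^{-\alpha}/C$, by (3).

**Lemma 2.** *For regular $n$, the following hold uniformly in $\beta\in[1/L,1]$.*

*(i) $\mathrm E_n^\beta|c|=o(1)$. Uniformly over measurable $\chi$ with $0\le\chi(z,b)\le1+|b|$,*
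$$\mathrm E_n^\beta\chi=\frac{1+o(1)}{Z_n^\beta}\int\chi\,\mathrm dF_n^\beta+o(1).$$

*(ii) The restriction of $F_n^\beta$ to $\{|b|\le n^{-1/8}\}$ has marginal density in $z$ proportional to $z^{\alpha-d/2-1}(1+z)^{d-2\alpha}k_n(z)$. Here $k_n\le1+o(1)$ on $(0,1]$, and $k_n=1+o(1)$ on $[n^{-1/8},1]$.*

*(iii) If $\alpha\le d/2$, then $\mathrm E_n^\beta z=o(1)$.*

*Proof.* (i) In the coordinates $(z,b,m)$, the prior density is proportional to $z^{\alpha-1}(1+z)^{d-2\alpha}\pi(b)\pi(c)$. On $\mathbb K_n$ we have $\pi(c)=\pi(0)+o(1)$. By R3, integration over $m$ produces, up to a factor $1+o(1)$, the quantity
$$\int_{|m|\le\epsilon_n}\exp\{n\beta(m^\top\bar X_n-|m|^2/2)\}\,\mathrm dm .$$
It does not depend on $(z,b)$. It is at least $n^{-d/2}/C$, by Jensen's inequality on the ball $|m|\le n^{-1/2}$.

Thus, on $\mathbb K_n$, the marginal of $e^{\beta\ell_n}\mathrm d\Pi$ in $(z,b)$ equals $\{1+o(1)\}F_n^\beta$ times a common factor that is at least $n^{-(d+\alpha)/2}/C$. By R5, the weighted mass outside $\mathbb K_n$ is at most $CR^\alpha/L$ times the mass inside. This proves (i).

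(ii) For $b=r\omega$ with $r\le n^{-1/8}$, replace $\pi(b)$ by $\pi(0)$, $t$ by $t'=zr^2\sqrt{n\beta/2}$, and $\xi_n(b)$ by $\omega^\top\Xi_n\omega$. Since $t'\le L^3$, R2 shows that this changes the density by a factor $1+o(1)$. By scaling, the integral of $\exp(t'\sqrt\beta\,\omega^\top\Xi_n\omega-t'^2/2)$ over all $b\in\mathbb R^d$ is proportional to $z^{-d/2}$. This gives the upper bound on $k_n$.

If $z\ge n^{-1/8}$, the constraint $zr^2\le\epsilon_n$ already implies $r\le n^{-1/8}$. It removes only values $t'\ge L^2$, which carry a fraction $o(1)$ of the integral.

(iii) As just noted, all the mass with $z\ge n^{-1/8}$ is described by (ii). For fixed $\eta>0$, the mass of $\{z\ge\eta\}$ is therefore at most $O(1/L)$ times that of $\{z\ge n^{-1/8}\}$. Now apply (i). ∎

By (1) and Lemma 2(i), almost surely,
$$\bar\mu_n=\tfrac12\mathrm E_nb+o(1),\qquad\mathrm{DIC}_n=D-\tfrac14|\mathrm E_nb+o(1)|^2+o(1).\tag{7}$$

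**In Sections A.5–A.7, we take $\alpha=d/2$.**

### A.5 An upper bound for excursions

Now $w(b)\asymp|b|^{-d}$ near the origin. Let $n$ be regular. By R2, $|\xi_n(r\omega)-\omega^\top\Xi_n\omega|\le1$ for $r\le1/L$. Integrate (6) over $n^{-1/5}\le|b|\le1/L$, and use (3) and Jensen's inequality on the unit sphere. This gives
$$Z_n^\beta\ge C^{-1}LR^{-\alpha},\qquad Z_n\ge C^{-1}L\exp(\operatorname{tr}\Xi_n/d).\tag{8}$$
For a bound in the other direction, use (6) when $|b|\ge1/n$, and the crude estimate $f_n\le Cn^{\alpha/2}L^2\pi$ when $|b|<1/n$. This gives
$$\int_{|b|\le1/L}f_n(b)\,\mathrm db\le CL\,\Psi(|\Xi_n|+1).\tag{9}$$

Both of our excursion bounds use mixtures of likelihood ratios and a change of measure at a crossing time, a method from sequential analysis (Robbins and Siegmund, 1970). For $0<u\le\min\{1,\sqrt{v(b)}\}$, let $\theta_{u,b}$ be the parameter with coordinates $z=u/\sqrt{v(b)}$, $b$ and $m=0$. Put $\Lambda_n(u,b)=\exp\ell_n(\theta_{u,b})$, and let $\mathrm P_{u,b}$ denote sampling from $\theta_{u,b}$.

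Note that $z|b|^2=\sqrt2\,u\rho(b)$. For regular $n$, $|b|\le B_n$ and $t=u\sqrt n$, conditions R2–R4 give
$$\log\Lambda_n(u,b)=t\xi_n(b)-t^2/2+o(1)\ \text{ if }t\le L,\qquad\Lambda_n(u,b)=o(1)\ \text{ if }t\ge4R.\tag{10}$$
With $b=r\omega$, direct calculation gives
$$\mathrm E_{u,b}Y_1=u\rho(b)\,\omega\omega^\top,\qquad\mathrm E_{u,b}|Y_1|^2\le C(1+z|b|^4)\le C.\tag{11}$$

**Lemma 3.** *Fix $\delta,\eta>0$ and $\kappa\in\{0,1\}$. For large $N$, uniformly over Borel sets $\mathbb A\subset\{|b|\ge\delta\}$, the probability that some regular $n\in[N,2N]$ satisfies $\int_{\mathbb A}|b|^\kappa f_n\ge\eta Z_n$ is at most*
$$\frac{CR_N^\alpha}{L_N}\int_{\mathbb A}|b|^\kappa w(b)\exp\Bigl\{-\frac{R_N\rho(b)}{10d}\Bigr\}\,\mathrm db .$$

*Proof.* Write $L=L_N$ and $R=R_N$. Let $\sigma$ be the first such $n$, with $\sigma=\infty$ if there is none. This is a stopping time.

At time $\sigma$, bound $f_\sigma$ by (6) and substitute $t=u\sqrt\sigma$ in the integral defining $\Psi$. Let $\mathbb J=[R/(10\sqrt N),\,5R/\sqrt N]$. If $u\notin\mathbb J$, then $t\le R/7$ or $t\ge5R$. Since $|\xi_\sigma|\le2R$, these values contribute at most $CR^\alpha L^{4/7}$ to $\int_{\mathbb A}|b|^\kappa f_\sigma$. By the first bound in (8), this is less than $\eta Z_\sigma/2$.

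Using (10) and the second bound in (8), we conclude that on $\{\sigma<\infty\}$,
$$1\le\frac{CR^\alpha}L\int_{\mathbb A}\int_{\mathbb J}\Lambda_\sigma(u,b)\,e^{-\operatorname{tr}\Xi_\sigma/d}\,\frac{\mathrm du}u\,|b|^\kappa w(b)\,\mathrm db .\tag{12}$$
A change of measure gives
$$\mathrm E\bigl[\Lambda_\sigma(u,b)e^{-\operatorname{tr}\Xi_\sigma/d};\,\sigma<\infty\bigr]\le\mathrm E_{u,b}\max_{N\le n\le2N}e^{-\operatorname{tr}\Xi_n/d}.$$

Put $y_i=\{\operatorname{tr}Y_i-u\rho(b)\}/d$. By (11), under $\mathrm P_{u,b}$ these variables are centred and have bounded variance. They also satisfy $y_i\ge-2$, so $\mathrm E_{u,b}\exp(-2y_i/\sqrt N)\le1+C/N$. For $N\le n\le2N$,
$$e^{-\operatorname{tr}\Xi_n/d}\le e^{-u\sqrt N\rho(b)/d}\Bigl\{1+\exp\Bigl(-N^{-1/2}\sum_{i\le n}y_i\Bigr)\Bigr\}.$$
By Doob's $L^2$ inequality, the maximum of the expression in braces has bounded expectation. Take expectations in (12), using $u\sqrt N\ge R/10$ and $\int_{\mathbb J}\mathrm du/u=\log50$. ∎

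### A.6 A matching lower bound

Let $N_j=2^{10^j}$, so that $N_{j+1}=N_j^{10}$ and $R_{N_j}^2=2j\log10+O(1)$.

**Lemma 4.** *Fix $\kappa\in\{0,1\}$. Let $\mathbb A_j$ be Borel subsets of $\{1\le|b|\le B_{N_j},\ \rho(b)\le1/R_{N_j}\}$, and put $W_j=\int_{\mathbb A_j}|b|^\kappa w(b)\,\mathrm db$. Suppose that $\sum_jR_{N_j}^\alpha W_j=\infty$. There is a constant $y_0$ such that, for every $K\ge1$, almost surely infinitely many of the intervals $[N_j,N_{j+1}]$ contain a regular $n$ with*
$$|\Xi_n|\le y_0,\qquad\int_{\mathbb A_j}|b|^\kappa f_n(b)\,\mathrm db\ge KL_n .$$

*Proof.* Fix a large $j$ with $W_j>0$, and write $N=N_j$, $L=L_N$ and $R=R_N$. On $[N^{-4},N^{-3}]\times\mathbb A_j$, define the probability measure
$$\nu(\mathrm du,\mathrm db)=\frac{\mathrm du}{uL}\,\frac{|b|^\kappa w(b)\,\mathrm db}{W_j}.$$
For $N\le n\le N^{10}$, let
$$M_n=\int\frac{\Lambda_n(u,b)}{\Lambda_N(u,b)}\,\nu(\mathrm du,\mathrm db).$$
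This is a martingale with $M_N=1$, and it depends only on $X_{N+1},\dots,X_n$. Put $\lambda=\max\{4,K/(R^\alpha W_j)\}$. Let $\sigma$ be the first $n\le N^{10}$ with $M_n\ge\lambda$, and set $\sigma=\infty$ if there is none. Let $G_j$ be the event that every $n\ge N$ is regular. By Lemma 1, $\sum_j\mathrm P(G_j^{\mathrm c})<\infty$.

*Step 1: the values of $u$ that matter.* Work on $G_j$, with $N\le n\le N^{10}$ and $t=u\sqrt n$. Then $R_n/R\to1$ and $|\xi_n|\le2R$. By (10), $\Lambda_N=1+o(1)$ uniformly on the domain of $\nu$. Again by (10):

- the range $t\le R^{-2}$ contributes at most $1+o(1)$ to $M_n$;
- the range $R^{-2}<t<R/10$ contributes $o(1)$, because its $\nu$-measure is at most $3(\log R)/L$ and $\Lambda_n\le L^{1/2}$ there;
- the range $t>5R$ contributes $o(1)$.

Let $M_n^*$ be the contribution of the remaining range $R/10\le t\le5R$. Then, on $G_j$,
$$M_n\le2+M_n^*,\qquad M_{N^{10}}\le1/4.\tag{13}$$
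The second bound holds because $t\ge N$ when $n=N^{10}$.

*Step 2: the probability of a crossing.* On the domain of $\nu$, the function $q_\theta$ from the proof of Lemma 1 satisfies $|q_{\theta_{u,b}}|=|ag_b+(1-a)g_{-zb}|\le N^{-3}\Gamma_N$. Hence $M_n\le(1+J)M_{n-1}$, where
$$J=N^{-3}\max_{i\le N^{10}}\Gamma_N(X_i),\qquad\mathrm EJ\le(N^{-2}L^C)^{1/4}.$$
By (13),
$$M_{\sigma\wedge N^{10}}\le\lambda\mathbf 1\{\sigma<\infty,G_j\}+\tfrac14+\lambda\mathbf 1\{G_j^{\mathrm c}\}+\lambda J .$$
The left-hand side has mean one. Therefore
$$\mathrm P(\sigma<\infty,G_j)\ge\frac3{4\lambda}-\mathrm P(G_j^{\mathrm c})-\mathrm EJ.\tag{14}$$

*Step 3: the sample covariance at the crossing.* Let $\Sigma_n=\sum_{N<i\le n}Y_i$. Fix $(u,b)$, and consider those $n$ with $R/10\le u\sqrt n\le5R$. Since $\rho(b)\le1/R$, (11) gives $|\mathrm E_{u,b}\Sigma_n|\le5\sqrt n$. For $y>5$, the $\mathrm P_{u,b}$-probability that $|\Sigma_n|>y\sqrt n$ for one of these $n$ is at most
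$$\mathrm P_{u,b}\Bigl(\max_{n\le25R^2/u^2}|\Sigma_n-\mathrm E_{u,b}\Sigma_n|>\frac{(y-5)R}{10u}\Bigr)\le\frac C{(y-5)^2},$$
by Kolmogorov's inequality. Fix $y$ so that this is at most $1/8$. The choice does not depend on $K$ or $j$.

On $\{\sigma<\infty\}\cap G_j$, (13) gives $M_\sigma^*\ge\lambda/2$. Changing measure for each $(u,b)$, we obtain
$$\mathrm P\bigl(\sigma<\infty,G_j,|\Sigma_\sigma|>y\sqrt\sigma\bigr)\le\frac2\lambda\,\mathrm E\bigl[M_\sigma^*;\,\sigma<\infty,|\Sigma_\sigma|>y\sqrt\sigma\bigr]\le\frac1{4\lambda}.\tag{15}$$

*Step 4: conclusion.* The events $H_j=\{\sigma<\infty,\ |\Sigma_\sigma|\le y\sqrt\sigma\}$ depend on disjoint sets of observations, so they are independent. By (14) and (15), $\mathrm P(H_j)$ is at least $\frac12\min\{1/4,R_{N_j}^\alpha W_j/K\}$ minus a summable term. By the Borel–Cantelli lemmas, almost surely $H_j\cap G_j$ occurs infinitely often.

On this event $M_\sigma^*>0$, which forces $\sigma\ge N^6$. By R1, $|\sum_{i\le N}Y_i|\le NL^2\le\sqrt\sigma$. Hence $|\Xi_\sigma|\le y_0$, where $y_0=y+1$. Finally, (6) and (10) give
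$$\int_{\mathbb A_j}|b|^\kappa f_\sigma(b)\,\mathrm db\ge C^{-1}R^\alpha LW_jM_\sigma^*\ge C^{-1}KL_\sigma .$$
The constant does not depend on $K$, so replacing $K$ by $CK$ completes the proof. ∎

To pass from posterior mass to the posterior mean, we must exclude cancellation between different locations.

**Lemma 5.** *There is a constant $C_1$, independent of $K$, with the following property. At each time $n$ supplied by Lemma 4, with $j$ large, there are $b_*\in\mathbb A_j$ and a number $Q\ge K|b_*|^{-\kappa}/2$ such that*
$$\mathrm E_n\mathbf 1\{|b-b_*|<4\}\ge\frac Q{Q+C_1}-o(1),\qquad|\mathrm E_nb|\ge\{1-o(1)\}\frac{|b_*|Q}{Q+C_1}-o(1).$$
*Moreover, $|b_*|\to\infty$ as $j\to\infty$.*

*Proof.* Some $b_*\in\mathbb A_j$ has $\xi_n(b_*)\ge0.9R$. Otherwise (3) and (6) would give $\int_{\mathbb A_j}|b|^\kappa f_n=o(L)$. Since $\rho(b_*)\le1/R_{N_j}$, we have $|b_*|\to\infty$.

Let $\mathbb U=\{|b-b_*|<4\}$. For $b\notin\mathbb U$, (2) gives $\|s_b+s_{b_*}\|_2\le3/2$. If also $|b|\le B_n$, then R2 gives $\xi_n(b)\le0.7R$, and so $\Psi(\xi_n(b))\le L^{1/2}$. Furthermore, $\int_{|b|\ge1/L}(1+|b|)w\le CR^2$. Combining these bounds with (6), (9) and $|\Xi_n|\le y_0$ yields
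$$\int_{\mathbb U^{\mathrm c}}f_n\le C_1L,\qquad\int_{\mathbb U^{\mathrm c}}|b|f_n=o(L).$$

Put $Q=L^{-1}\int_{\mathbb U}f_n$. Since $|b|\ge1$ on $\mathbb A_j$, Lemma 4 gives $(|b_*|+4)^\kappa Q\ge K-o(1)$, which implies the stated bound on $Q$. We also have $Z_n\le(Q+C_1)L$, so the first inequality follows from Lemma 2(i).

For the second inequality, project onto the direction of $b_*$:
$$|\mathrm E_nb|\ge\mathrm E_n\bigl[(|b_*|-4)\mathbf 1_{\mathbb U}(b)\bigr]-\mathrm E_n\bigl[|b|\mathbf 1_{\mathbb U^{\mathrm c}}(b)\bigr].$$
Lemma 2(i) applies to both terms. The bounds above show, more precisely, that $\int_{\mathbb U^{\mathrm c}}|b|f_n\le CR^2L^{1/2}$. This is $o(Z_n)$ by (8), so the second term is $o(1)$. ∎

### A.7 Proofs of Theorem 1 and Proposition 2

By Lemma 2, $\mathrm E_n^\beta[z+|c|]\to0$ almost surely. Weak convergence to $\Pi_0$ therefore depends only on the posterior law of $b$. For $|b|>1$,
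$$w(b)\rho(b)^{-\alpha-2}=2^{1+\alpha/2}\,\pi(b)v(b)|b|^{-d-4}\asymp\pi(b)e^{|b|^2}|b|^{-d-4}.\tag{16}$$

*Convergence in probability.* Apply Lemma 3 with $\kappa=1$ and $\mathbb A=\{|b|\ge\delta\}$. The bound is $O(R_N^\alpha/L_N)$, which tends to zero. Since $\delta$ and $\eta$ are arbitrary, Lemmas 1 and 2 show that $\mathrm E_n|b|\to0$ in probability. With (7), this proves Theorem 1(i).

*The case $I_\kappa<\infty$.* For each integer $i\ge1$, the sum of $1/k$ over those $k$ with $i\le R_{2^k}<i+1$ is at most $Ci$. Hence, for $0<\rho\le1$ and a fixed large $k_0$,
$$\sum_{k\ge k_0}\frac{R_{2^k}^\alpha}{L_{2^k}}\exp\Bigl(-\frac{R_{2^k}\rho}{10d}\Bigr)\le C\sum_{i\ge1}i^{\alpha+1}e^{-i\rho/(10d)}\le C\rho^{-\alpha-2}.$$
By (16), the bounds in Lemma 3 for $\mathbb A=\{|b|\ge\delta\}$ are summable over $N=2^k$. The Borel–Cantelli lemma and Lemmas 1 and 2 now give, almost surely,
$$\mathrm E_n\bigl[|b|^\kappa\mathbf 1\{|b|\ge\delta\}\bigr]\to0\qquad\text{for every }\delta>0 .$$
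For $\kappa=0$, this proves A6. For $\kappa=1$, it gives $\int(|b|+|c|)\,\mathrm d\Pi_n\to0$. That implies A7 and, by (7), $\mathrm{DIC}_n\to D$.

*The case $I_\kappa=\infty$.* Let $\mathbb A_j$ be the largest sets allowed in Lemma 4. Since $1/\rho(b)$ grows faster than $|b|$, every sufficiently distant $b$ lies in $\mathbb A_j$ whenever $1/(2\rho(b))\le R_{N_j}\le1/\rho(b)$. There are at least $\rho(b)^{-2}/C$ such $j$. Hence
$$\sum_jR_{N_j}^\alpha\mathbf 1\{b\in\mathbb A_j\}\ge\rho(b)^{-\alpha-2}/C,$$
and (16) gives $\sum_jR_{N_j}^\alpha W_j=\infty$. So Lemmas 4 and 5 apply, almost surely, for every integer $K$.

If $\kappa=0$, then infinitely often the posterior gives mass at least $K/(K+2C_1)-o(1)$ to sets that escape to infinity. Letting $K\to\infty$ along a diagonal subsequence completes the proof of (ii).

If $\kappa=1$, then for large $j$,
$$\frac{|b_*|Q}{Q+C_1}\ge\frac12\min\Bigl\{|b_*|,\frac{|b_*|Q}{C_1}\Bigr\}\ge\frac K{4C_1}.$$
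Thus $\limsup_n|\mathrm E_nb|=\infty$. This rules out A7, which would bound the posterior first moments. By (7), $\liminf_n\mathrm{DIC}_n=-\infty$, and (iii) is proved. ∎

*Proof of Proposition 2.* Choose $\bar\beta<1$ with $\beta_n\le\bar\beta$ for large $n$. For regular $n$ and fixed $\delta>0$, (3) and (6) give
$$\int_{|b|\ge\delta}|b|f_n^{\beta_n}\le C\Psi\bigl(\bar\beta^{1/2}(R+5)\bigr)=L^{\bar\beta+o(1)}.$$
By (8), this is $o(Z_n^{\beta_n})$. Lemmas 1 and 2 then show that $\mathrm E_n^{\beta_n}[z+|b|+|c|]\to0$ almost surely. ∎

### A.8 Proof of Theorem 2

(i) Let $\alpha>d/2$ and let $n$ be regular. By (3) and (6),
$$\int_{|b|>n^{-1/8}}(1+|b|)f_n\le CL^2n^{(2\alpha-d)/8},\qquad Z_n\ge C^{-1}R^{-\alpha}n^{(2\alpha-d)/5}.$$
The second bound comes from the shell $n^{-1/5}\le|b|\le2n^{-1/5}$. Hence $\mathrm E_n[|b|+|c|]\to0$ almost surely, which gives A7 and, by (7), $\mathrm{DIC}_n\to D$.

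By Lemma 2(i), Lemma 2(ii) and dominated convergence, the limiting density of $z$ on $(0,1]$ is proportional to $z^{\alpha'-1}(1+z)^{-2\alpha'}$, where $\alpha'=\alpha-d/2$. After symmetrisation, this is the law $\mathrm{Beta}(\alpha',\alpha')$ for $a$.

(ii) Let $\alpha<d/2$, so that $(1+|b|)w(b)$ is integrable. Fix $b_*\ne0$ in the support of $\pi$. The variables $s_{b_*}(X_i)$ are independent and identically distributed, with mean zero and variance one. By the law of the iterated logarithm (Hartman and Wintner, 1941), almost surely $\xi_n(b_*)/R_n\to1$ along some subsequence. We work along this subsequence.

Fix $\delta>0$. The map $(r,\omega)\mapsto s_{r\omega}$ is continuous into $L^2(\phi)$, and $s_b\ne s_{b_*}$ for $b\ne b_*$. With (2), this gives $\sup_{|b-b_*|\ge\delta}\|s_b+s_{b_*}\|_2<2$. By R2 with the plus sign, there is $\eta\in(0,1/2)$ such that, eventually, $\xi_n(b)\le(1-2\eta)R$ whenever $|b-b_*|\ge\delta$ and $|b|\le B_n$. By R2 with the minus sign, eventually $\xi_n(b)\ge(1-\eta)R$ on a fixed small ball about $b_*$. That ball has positive prior mass.

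By (3), (6) and Lemma 2(i),
$$\mathrm E_n\bigl[(1+|b|)\mathbf 1\{|b-b_*|\ge\delta\}\bigr]\le C\,\frac{\Psi((1-2\eta)R)}{\Psi((1-\eta)R)}+o(1)\to0 .$$
Since $\delta$ is arbitrary, Lemma 2 gives $\mathrm E_n[z+|b-b_*|+|c|]\to0$. With (7), this proves the assertion for $b_*$. Apply it to a countable dense subset of the support. Sets of limit points are closed, so the assertion holds for all $b_*$ simultaneously. ∎

## B Technical results for examples

*Proof of Proposition 3.* Write $\log_3n=\log\log\log n$, and put
$$\varsigma=\frac1{2\tau^2}+\frac d4,\qquad\zeta_*=\frac{1+d/4}\varsigma=\frac{(d+4)\tau^2}{2+d\tau^2}.$$
Then $\log w(b)\sim-\varsigma|b|^2$ as $|b|\to\infty$, and $\zeta_*>1$ because $\tau^2>1/2$. By (7), it suffices to prove that $\limsup_n|\mathrm E_nb|^2/\log_3n=\zeta_*$ almost surely.

*Upper bound.* Let $\zeta>\zeta_*$. Apply Lemma 3 with $N=2^k$, $\kappa=1$, $\eta=1$ and $\mathbb A=\{|b|^2\ge\zeta\log\log k\}$. The resulting bound is at most $k^{-1}(\log k)^{d/4-\varsigma\zeta+o(1)}$, which is summable. Since $\log_3n\sim\log\log k$ on $[2^k,2^{k+1}]$, Lemmas 1 and 2 give $\limsup_n(\mathrm E_n|b|)^2/\log_3n\le\zeta$ almost surely.

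*Lower bound.* Let $1<\zeta<\zeta_*$, and for large $j$ take
$$\mathbb A_j=\{\zeta\log j\le|b|^2\le\zeta\log j+1\}.$$
On this set $\rho(b)=j^{-\zeta/2+o(1)}$, while $R_{N_j}\asymp B_{N_j}\asymp\sqrt j$. So these sets are admissible in Lemma 4. With $\kappa=0$, we have $R_{N_j}^\alpha W_j=j^{d/4-\varsigma\zeta+o(1)}$, which is not summable. Since $\log_3n\sim\log j$ on $[N_j,N_{j+1}]$, Lemmas 4 and 5 give, almost surely,
$$\limsup_{n\to\infty}\frac{|\mathrm E_nb|^2}{\log_3n}\ge\zeta\Bigl(\frac K{K+2C_1}\Bigr)^2 .$$
Let $K\to\infty$, and then let $\zeta\to\zeta_*$ in both bounds. ∎

## References

Ando, T. (2007). Bayesian predictive information criterion for the evaluation of hierarchical Bayesian and empirical Bayes models. *Biometrika*, 94, 443–458.

Berk, R. H. (1966). Limiting behavior of posterior distributions when the model is incorrect. *Annals of Mathematical Statistics*, 37, 51–58.

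Bunke, O. and Milhaud, X. (1998). Asymptotic behavior of Bayes estimates under possibly incorrect models. *Annals of Statistics*, 26, 617–644.

Celeux, G., Forbes, F., Robert, C. P. and Titterington, D. M. (2006). Deviance information criteria for missing data models. *Bayesian Analysis*, 1, 651–673.

Gassiat, E. and van Handel, R. (2013). Consistent order estimation and minimal penalties. *IEEE Transactions on Information Theory*, 59, 1115–1128.

Hartigan, J. A. (1985). A failure of likelihood asymptotics for normal mixtures. In *Proceedings of the Berkeley Conference in Honor of Jerzy Neyman and Jack Kiefer*, Vol. II, 807–810.

Hartman, P. and Wintner, A. (1941). On the law of the iterated logarithm. *American Journal of Mathematics*, 63, 169–176.

Kariya, N. and Watanabe, S. (2018). Asymptotic analysis of the Bayesian likelihood ratio for testing homogeneity in normal mixture models. arXiv:1812.03510.

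Liu, X. and Shao, Y. (2004). Asymptotics for the likelihood ratio test in a two-component normal mixture model. *Journal of Statistical Planning and Inference*, 123, 61–81.

Nguyen, H. D., Gupta, M., Westerhout, J. and Nguyen, T. (2025). On the large-sample limits of some Bayesian model evaluation statistics. arXiv:2502.03846.

Robbins, H. and Siegmund, D. (1970). Boundary crossing probabilities for the Wiener process and sample sums. *Annals of Mathematical Statistics*, 41, 1410–1429.

Rousseau, J. and Mengersen, K. (2011). Asymptotic behaviour of the posterior distribution in overfitted mixture models. *Journal of the Royal Statistical Society B*, 73, 689–710.

Spiegelhalter, D. J., Best, N. G., Carlin, B. P. and van der Linde, A. (2002). Bayesian measures of model complexity and fit. *Journal of the Royal Statistical Society B*, 64, 583–639.

Watanabe, S. (2013). A widely applicable Bayesian information criterion. *Journal of Machine Learning Research*, 14, 867–897.

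Watanabe, S. (2018). *Mathematical Theory of Bayesian Statistics*. CRC Press.

Watanabe, T. and Watanabe, S. (2022). Asymptotic behavior of Bayesian generalization error in multinomial mixtures. arXiv:2203.06884.

Xiao, X. and Rabe-Hesketh, S. (2026). A parameterization-invariant DIC. arXiv:2605.27844.
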